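# A Critical Horizon for Overfitting in Task Weighting with Trajectory Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Task weighting by trajectory optimisation chooses the weights of the next $T$ mini-batches so as to minimise the losses on those same mini-batches. We ask how far it can look ahead before it overfits them. For learning rate $\alpha$, prior precision $\beta$ on the weights, and bounded, Lipschitz, $S$-smooth task losses, the answer as $\alpha\to0$ is
$$T^*=\frac{\ln(\beta/\alpha)}{2\alpha S}.$$
Below this horizon, the optimised loss is asymptotically unbiased and the optimal weights do no worse than uniform weights, in every dimension. Above it, the optimal weights can move the meta-parameter from almost the global minimum of the population loss to almost its global maximum. The constant is sharp for normalised weights, and for unnormalised weights when $\beta\to\infty$. Up to logarithmic factors, dimension $1/\alpha$ is necessary and sufficient for this failure.

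## 1 Introduction

Meta-learning algorithms such as MAML (Finn et al., 2017) usually give equal weight to all tasks in a mini-batch. Nguyen et al. (2023) proposed to plan the weights instead. Their method, TOW, treats the meta-parameter as a state and the weights as an action. It draws $T$ mini-batches in advance and minimises the sum of their validation losses along the resulting trajectory, with a Gaussian prior keeping the weights near uniform.

Under uniform weighting, this sum is an unbiased measure of performance on new tasks, because each mini-batch is scored before it is used for training. Optimising the weights removes that guarantee: early weights can steer the meta-parameter towards points that happen to suit later mini-batches. The convergence analysis of Nguyen et al. does not address this effect, since it takes expectations over the data with the weights held fixed. Counting parameters does not settle the matter either, as there is one free weight for every task being scored.

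In this paper, we determine the horizon at which look-ahead starts to overfit. We make three contributions:

- We prove a generalisation bound that is independent of the dimension and allows the weights to depend arbitrarily on future tasks. It rules out overfitting below $T^*$.
- We construct task distributions on which, at any fixed multiple of $T^*$ larger than one, every near-optimal weighting ends with almost the largest possible population loss. The worst-case harm therefore jumps from zero to the whole range of the loss.
- We locate the dimension needed for this jump, up to logarithmic factors.

## 2 Background

### 2.1 Meta-learning

We identify a task, including its support and query data, with its validation loss $\ell(x)$ as a function of the meta-parameter $x\in\mathbb R^D$. Tasks are i.i.d., and $L(x)=\mathbb E\,\ell(x)$ is the *population loss*.

**Assumption 1.** Every task loss takes values in $[0,B]$ and is $G$-Lipschitz.

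**Assumption 2.** Every task loss has an $S$-Lipschitz gradient.

For MAML, both follow from Assumptions 1–3 of Nguyen et al. (2023), with $S$ equal to the constant $\widetilde S$ of their Lemma 4.

### 2.2 Task weighting by trajectory optimisation

One round of TOW starts from a given $x_1$ and draws tasks $\ell_{ti}$, for $t\le T$ and $i\le M$. Write $\bar\ell_t=\frac1M\sum_i\ell_{ti}$ and $\hat u=\frac1M\mathbf 1$. A *plan* is a sequence of weight vectors $u=(u_1,\dots,u_T)\in\mathcal U^T$, which may be any measurable function of all the tasks. With SGD dynamics, its trajectory and cost are
$$x_{t+1}=x_t-\alpha\sum_{i=1}^Mu_{ti}\nabla\ell_{ti}(x_t),\qquad J(u)=\sum_{t=1}^T\Big[M\bar\ell_t(x_t)+\frac\beta2\|u_t-\hat u\|^2\Big].\tag{1}$$
Minimising $J$ is the problem posed in Eqs. (6)–(7) of Nguyen et al. We take $0<\alpha<1\le\beta$ and write $\hat x_t$ for the trajectory under uniform weights.

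The set $\mathcal U$ is either the non-negative orthant, which is the default in TOW, or the probability simplex. We set
$$\nu=\begin{cases}1&\text{for the simplex,}\\ 1+M\sqrt{2B/\beta}&\text{for the orthant,}\end{cases}\qquad \Lambda=\ln\frac\beta\alpha,\qquad T^*=\frac{\Lambda}{2\alpha S}.$$
The letter $C$ denotes constants depending only on $B,G,S,M$.

## 3 Methodology

### 3.1 Measuring overfitting

We study two quantities:
$$\mathrm{Gap}=\frac1T\sum_{t=1}^T\mathbb E\big[L(x_t)-\bar\ell_t(x_t)\big],\qquad \mathrm{Harm}=\mathbb E L(x_{T+1})-\frac1T\sum_{t=1}^T\mathbb E L(\hat x_t).$$
The first is the optimism of the loss seen by the optimiser. The second compares the output of the round with a random iterate of uniform weighting, both evaluated on new tasks.

Our upper bound does not require (1) to be solved exactly. Let $u^{[t]}$ be the plan that follows $u$ before time $t$ and is uniform from time $t$ on.

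**Definition 1.** A plan is *admissible* if $J(u)\le J(u^{[t]})$ for every $t\le T$.

Every minimiser of $J$ is admissible. The output $u$ of any other solver, such as the iterative linear quadratic regulator (iLQR), becomes admissible when replaced by the cheapest of $u^{[1]},\dots,u^{[T]},u$.

### 3.2 Analysis of short horizons

The *energy* of a plan is $\mathcal E=\sum_t\|u_t-\hat u\|^2$. A function $f(\ell,x)$ is *centred* if it is bounded and $\mathbb E_\ell f(\ell,x)=0$ for every $x$. The first lemma bounds the bias that a plan can induce in such a function. It also allows an extra batch of any finite size, indexed by $t=T+1$, which the plan may see.

**Lemma 1.** *Let $u$ be any plan with $\sum_t\|u_t\|_1\le\nu T$. Let $f$ be centred and $K$-Lipschitz in $x$, and let $w=(w_{ti})$ be a deterministic vector with at most $N\ge1$ non-zero entries. Then*
$$\Big|\mathbb E\sum_{t,i}w_{ti}f(\ell_{ti},x_t)\Big|\le 6KG\,\alpha e^{\nu\alpha ST}\sqrt{MT\,\mathbb E\mathcal E}\;\|w\|\ln(eN).$$

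*Proof.* See Appendix A.2.

The second lemma replaces the exponential factor by a dependence on the dimension.

**Lemma 2.** *Let $u$ be any plan with $\sum_t\|u_t\|_1^2\le\nu^2T$. Let $f$ be centred and $K$-Lipschitz in $x$, with $|f|\le K$. For every deterministic set $I\subseteq\{1,\dots,T\}$ of size $n$,*
$$\Big|\mathbb E\sum_{t\in I}\frac1M\sum_if(\ell_{ti},x_t)\Big|\le CK(\alpha D)^{1/3}\sqrt{nT}.$$

*Proof.* See Appendix A.3.

**Theorem 3.** *Under Assumptions 1 and 2, every admissible plan satisfies*
$$|\mathrm{Gap}|\le C\varrho,\qquad \mathrm{Harm}\le C(1+\alpha T)(\sqrt\varrho+\alpha),$$
*where*
$$\varrho=\min\Big\{\alpha e^{\nu\alpha ST}\sqrt{T/\beta}\,\ln(eMT),\ (\alpha D)^{1/3}\Big\}.$$

*Proof.* See Appendix A.4.

**Remark 1.** Directly bounding $\|x_t-\hat x_t\|$ gives only $|\mathrm{Gap}|\le C\alpha Te^{\nu\alpha ST}/\sqrt\beta$. For fixed $\beta$, this vanishes only if $\alpha T\to0$, when the meta-parameter barely moves. Theorem 3 gains a factor $\sqrt T/\ln(eMT)$, and so covers horizons over which the weights can substantially change the trajectory.

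Lemma 1 also applies to the more common practice of tuning weights on held-out data.

**Corollary 4.** *Suppose that normalised weights with $\|u_t-\hat u\|\le\delta$ are chosen by any rule, using the training tasks and $N$ held-out tasks with average loss $L_N$. Then*
$$\big|\mathbb E[L(x_{T+1})-L_N(x_{T+1})]\big|\le12G^2\sqrt M\,\delta\,\alpha Te^{\alpha ST}\,\frac{\ln(eN)}{\sqrt N}.$$

*Proof.* Apply Lemma 1 with $f=L-\ell$, $K=2G$, $w_{T+1,i}=1/N$ and $\mathcal E\le\delta^2T$. ∎

For a fixed training time $\alpha T$ and batch size, this bound depends on neither the dimension nor the number of weights.

### 3.3 Analysis of long horizons

We now show that the exponential factor in Theorem 3 reflects a real failure. In the rest of this section, $\alpha\to0$ with $B,G,S>0$ and $M\ge2$ fixed, while $\beta\ge1$ may depend on $\alpha$.

**Theorem 5.** *Fix $\kappa>1$ and $\eta\in(0,1/5]$, and let $T=\lceil\kappa T^*\rceil$. There are a constant $c_0>0$ and task distributions satisfying Assumptions 1 and 2, with $D=O(\Lambda^2/\alpha)$, for which the following hold from $x_1=0$ with probability $1-o(1)$, for either choice of $\mathcal U$.*

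1. *Uniform weighting satisfies $L(\hat x_t)\le2\eta B+o(1)$ for all $t\le T+1$.*
2. *Every plan with $J(u)\le\min J+c_0T$ satisfies*
$$L(x_{T+1})\ge(1-3\eta)B-o(1),\qquad \frac1T\sum_{t=1}^T\big[L(x_t)-\bar\ell_t(x_t)\big]\ge c_0.$$

*Proof.* See Appendix B.

In the construction, each task moves one coordinate to the edge of an unstable region. A slightly larger weight pushes it over the edge, and negative curvature then amplifies the excess. The early weights thereby select one of exponentially many traps. Every trap is bad for most tasks, but some trap happens to be good for all the tasks at the end of the horizon, and reaching it lowers the cost.

This also explains the value of $T^*$. Up to logarithms, the prior permits weight changes of size $\beta^{-1/2}$. Making $1/\alpha$ such changes in orthogonal directions gives a displacement of $\sqrt{\alpha/\beta}$, which needs $T^*$ steps to grow to order one.

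**Corollary 6 (critical horizon).** *Assume $\alpha\ln\beta\to0$, and that either the weights are normalised or $\beta\to\infty$. Let $T=\lceil\kappa T^*\rceil$ with $\kappa>0$ fixed. Taking the supremum over dimensions, task distributions satisfying Assumptions 1 and 2, initial points and minimisers of $J$,*
$$\sup\mathrm{Harm}\longrightarrow\begin{cases}0&\text{if }\kappa<1,\\ B&\text{if }\kappa>1.\end{cases}$$
*For $\kappa>1$, dimensions $O(\Lambda^2/\alpha)$ suffice for the limit $B$, while restricting to dimensions $o(\Lambda^{-6}/\alpha)$ gives the limit $0$.*

*Proof.* Constant losses show that the supremum is non-negative, and it is at most $B$. We have $\nu\to1$, $\alpha T=O(\Lambda)$, $\alpha\Lambda\to0$ and
$$\varrho=O\big(\Lambda^{3/2}e^{-(1-\nu\kappa)\Lambda/2}\big).$$
Theorem 3 therefore gives the limit $0$ for $\kappa<1$. It gives the same limit for any $\kappa$ when $\Lambda(\alpha D)^{1/6}\to0$. For $\kappa>1$, Theorem 5 gives $\mathrm{Harm}\ge(1-5\eta)B-o(1)$, and $\eta$ is arbitrary. ∎

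**Remark 2.** For unnormalised weights and fixed $\beta$, the same proof gives the limit $0$ for $\kappa<1/\nu$ and $B$ for $\kappa>1$. In all cases, the protection offered by a strong prior is only logarithmic: multiplying $\beta$ by ten adds about $1.15/(\alpha S)$ steps to $T^*$.

## 4 Related work

Our work builds directly on Nguyen et al. (2023), who formulate (1) and study the gradient norm of the weighted loss. Similar schemes optimise example weights through one training step (Ren et al., 2018) or through long training runs (Engstrom et al., 2025; Driss et al., 2026). Thrush et al. (2026) show empirically that data chosen by differentiating through training can write a prescribed pattern into a model. Das et al. (2026) determine good look-ahead horizons for mixing strongly convex losses. Their trade-off is between hypergradient bias and the number of weight updates, whereas ours concerns overfitting.

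The closest generalisation results concern unrolled differentiation. Bao et al. (2021) prove a stability bound that grows exponentially with the number of inner steps. It assumes held-out validation data and a gradient method at the outer level, and it deteriorates as that method runs longer. Wang et al. (2024) prove corresponding lower bounds on stability, which do not by themselves imply a large population loss. Our upper bound holds even for the global minimiser, and when the same tasks are used for training and scoring. Our lower bound concerns the population loss itself and matches the constant in the exponent.

Our proofs use several known ideas. Lemma 1 combines PAC-Bayesian chaining (Audibert and Bousquet, 2007; Asadi et al., 2018) with a change of measure for martingales (Seldin et al., 2012). Its noise exists only in the analysis, as in Neu et al. (2021). We put that noise on the weights, where its effect on the trajectory is a factor $\sqrt{MT}$ smaller than the worst-case bound for a perturbation of the same norm. Attaching random labels to well-separated codewords comes from Feldman (2016). Here the learner cannot choose a codeword directly, so the construction must carry it there by cheap changes of weights and then keep it there.

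## 5 Discussion and conclusion

We have shown that planning task weights has a critical horizon, at which the worst-case harm jumps from zero to the full range of the loss. The results do not suggest that short horizons, such as the five to ten mini-batches used by Nguyen et al., cause overfitting.

The analysis has limitations. It treats one round with SGD dynamics, although Theorem 3 applies to each later round conditionally on the past. Adam is not covered. Theorem 5 concerns near-optimal solutions of (1), and we do not claim that a few iLQR iterations find them. Its losses are infinitely differentiable, but the Lipschitz constant of their Hessians grows as $\alpha\to0$. We leave open whether fixing that constant lengthens the critical horizon, as well as the exact threshold for unnormalised weights at fixed $\beta$.

## Appendix A: Proofs for short horizons

### A.1 Auxiliary lemmas

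**Lemma 7 (change of measure).** *Let $\Phi(y)$ depend on the tasks, with $\mathbb Ee^{\Phi(y)}\le1$ for each fixed $y$. Let $Y$ have conditional law $\pi$ given the tasks, with $\Phi(Y)$ integrable, and let $\pi_0$ be a fixed law. Then $\mathbb E\Phi(Y)\le\mathbb E\,\mathrm{KL}(\pi\|\pi_0)$.*

*Proof.* The Donsker–Varadhan inequality states that $\int\Phi\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\ln\int e^\Phi d\pi_0$. The last term has non-positive expectation by Jensen's inequality and Fubini's theorem. ∎

**Lemma 8.** *Let $n=T-t+1$ and $\mathcal E_t=\sum_{s\ge t}\|u_s-\hat u\|^2$. If $\mathcal E_t\le2MBn/\beta$, then*
$$\sum_{s\ge t}\|u_s\|_1^2\le\nu^2n,\qquad\sum_{s\ge t}\|u_s\|_1\le\nu n.$$
*An admissible plan satisfies this hypothesis for every $t$. Writing $x^{[t]}$ for the trajectory of $u^{[t]}$, it also satisfies*
$$\sum_{s=t}^T\bar\ell_s(x_s)\le\sum_{s=t}^T\bar\ell_s(x_s^{[t]}).\tag{2}$$

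*Proof.* The first claim is trivial on the simplex. On the orthant, use $\|u_s\|_1\le1+\sqrt M\|u_s-\hat u\|$, followed by the Minkowski and Cauchy–Schwarz inequalities. For an admissible plan, cancelling the first $t-1$ terms in $J(u)\le J(u^{[t]})$ gives
$$\tfrac\beta2\mathcal E_t+M\sum_{s\ge t}\bar\ell_s(x_s)\le M\sum_{s\ge t}\bar\ell_s(x_s^{[t]})\le MBn.\qquad∎$$

### A.2 Proof of Lemma 1

For any $v\in\mathbb R^{T\times M}$, possibly with negative entries, let $x_t(v)$ follow the dynamics in (1). Put
$$Z(v)=\sum_{t,i}w_{ti}f(\ell_{ti},x_t(v)),\qquad b=\alpha Ge^{\nu\alpha ST}\sqrt{MT},\qquad s_0=\sqrt{\mathbb E\mathcal E}.$$
For fixed $v$, the point $x_t(v)$ depends only on batches before $t$, so $\mathbb EZ(v)=0$. We may therefore assume $s_0>0$.

**Perturbing the weights.** The difference $d_t=x_t(v)-x_t(u)$ satisfies
$$d_{t+1}=\Big(d_t-\alpha\sum_iu_{ti}\big[\nabla\ell_{ti}(x_t(v))-\nabla\ell_{ti}(x_t(u))\big]\Big)-\alpha\sum_i(v_{ti}-u_{ti})\nabla\ell_{ti}(x_t(v)).$$
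The first term has norm at most $(1+\alpha S\|u_t\|_1)\|d_t\|$, and the product of these factors over $t$ is at most $e^{\nu\alpha ST}$. If $v$ is the uniform plan, it follows that
$$\|d_t\|\le\alpha Ge^{\nu\alpha ST}\sum_{s}\|u_s-\hat u\|_1\le b\sqrt{\mathcal E}.$$

Now take $v=u+s\zeta$, where $\zeta$ is an independent standard Gaussian array. Given all the tasks and $\zeta_1,\dots,\zeta_{t-1}$, the first term is determined and the second has mean zero. Hence, conditionally on the tasks,
$$\mathbb E_\zeta\|d_{t+1}\|^2\le(1+\alpha S\|u_t\|_1)^2\,\mathbb E_\zeta\|d_t\|^2+\alpha^2s^2MG^2,$$
which gives $\mathbb E\|d_t\|^2\le b^2s^2$.

Let $s_j=2^{-j}s_0$. Let $V^0$ be the uniform plan, and let $V^j=u+s_j\zeta^j$ for $j\ge1$, with independent Gaussian arrays $\zeta^j$. We have shown that
$$\mathbb E\|x_t(V^j)-x_t(u)\|^2\le b^2s_j^2\qquad(j\ge0).\tag{3}$$
In particular, $\mathbb E\|x_t(V^j)-x_t(V^{j-1})\|^2\le9b^2s_j^2$.

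**One link of the chain.** Fix $v,v'$ and $\lambda\in\mathbb R$. Applying Hoeffding's lemma to each batch, conditionally on the earlier ones, gives
$$\mathbb E\exp\Big\{\lambda[Z(v)-Z(v')]-\frac{\lambda^2K^2}2\sum_{t,i}w_{ti}^2\|x_t(v)-x_t(v')\|^2\Big\}\le1.$$
Apply Lemma 7 to $Y=(V^j,V^{j-1})$, taking for $\pi_0$ the law that this pair would have if $u$ were uniform. The divergence is at most $\mathcal E/(2s_j^2)+\mathcal E/(2s_{j-1}^2)\le\mathcal E/s_j^2$. Thus
$$\lambda\,\mathbb E[Z(V^j)-Z(V^{j-1})]\le\frac{s_0^2}{s_j^2}+\frac92\lambda^2K^2b^2s_j^2\|w\|^2.$$
Optimising over $\lambda$ of either sign yields
$$\big|\mathbb E[Z(V^j)-Z(V^{j-1})]\big|\le3\sqrt2\,Kbs_0\|w\|.$$

**Summing the links.** Let $k=\lceil\frac12\log_2N\rceil$. By (3),
$$\mathbb E|Z(u)-Z(V^k)|\le K\|w\|_1bs_k\le Kbs_0\|w\|.$$
Since $\mathbb EZ(V^0)=0$, we obtain $|\mathbb EZ(u)|\le(1+3\sqrt2k)Kbs_0\|w\|$. Finally, $1+3\sqrt2k\le6\ln(eN)$. ∎

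### A.3 Proof of Lemma 2

Let $k=\lceil D^{1/3}\alpha^{-2/3}\rceil$ and $s=\nu\alpha Gk$. Divide $\{1,\dots,T\}$ into intervals $I_0,\dots,I_q$ of length at most $k$, where $I_j$ starts at $jk+1$ and $q\le T/k$. Let $j(t)$ be the index of the interval containing $t$. The distance travelled during $I_j$ is at most $\Delta_j=\alpha G\sum_{t\in I_j}\|u_t\|_1$, and the Cauchy–Schwarz inequality gives $\sum_j\Delta_j^2\le s^2T/k$.

Set $Y_0=x_1$ and $Y_j=x_{jk+1}+s\zeta_j/\sqrt D$ for $j\ge1$, with independent standard Gaussian vectors $\zeta_j$. Let $\pi_0$ be the law of the random walk from $x_1$ with $\mathcal N(0,s^2\mathrm{Id}/D)$ increments. By the chain rule, the conditional law of $Y$ has divergence from $\pi_0$ at most
$$\frac D{2s^2}\Big(\sum_j\Delta_j^2+qs^2\Big)\le\frac{DT}k.$$

For fixed $y$, the sum $Z(y)=\sum_{t\in I}\frac1M\sum_if(\ell_{ti},y_{j(t)})$ satisfies $\mathbb Ee^{\lambda Z(y)}\le e^{\lambda^2K^2n/2}$. Lemma 7, optimised over $\lambda$, gives $|\mathbb EZ(Y)|\le K\sqrt{2nDT/k}$. Moreover,
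$$\sum_t\mathbb E\|x_t-Y_{j(t)}\|^2\le k\cdot\frac{s^2T}{k}+Ts^2=2Ts^2.$$
Replacing $Y_{j(t)}$ by $x_t$ therefore changes the expectation by at most $Ks\sqrt{2nT}$. Both $\sqrt{D/k}$ and $s$ are at most $C(\alpha D)^{1/3}$. ∎

### A.4 Proof of Theorem 3

Consider the centred functions
$$f_1(\ell,x)=L(x)-\ell(x),\qquad f_2(\ell,x)=\langle\nabla L(x),\nabla L(x)-\nabla\ell(x)\rangle.$$
They are bounded by $B$ and $2G^2$, with Lipschitz constants $2G$ and $4GS$. The plan $u$ and all the plans $u^{[t]}$ have energy at most $2MBT/\beta$. Lemmas 1, 2 and 8 therefore show that, along the trajectory $y$ of any of them,
$$\Big|\mathbb E\sum_{s\in I}\frac1M\sum_if(\ell_{si},y_s)\Big|\le C\varrho\sqrt{|I|T}\qquad(f=f_1,f_2)\tag{4}$$
for every deterministic $I\subseteq\{1,\dots,T\}$. Taking $f_1$ and $|I|=T$ bounds the gap.

For the harm, let $a_t=\mathbb EL(x_t)$, and let $A_n$ be the average of $a_t,\dots,a_T$, where $t=T-n+1$. By (2) and (4),
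$$A_n\le\frac1n\sum_{s=t}^T\mathbb EL(x_s^{[t]})+C\varrho\sqrt{T/n}.\tag{5}$$
For $y=x^{[t]}$ and $s\ge t$, smoothness gives
$$L(y_{s+1})\le L(y_s)+\frac\alpha M\sum_if_2(\ell_{si},y_s)+\tfrac12SG^2\alpha^2.$$
Summing this inequality, and using $y_t=x_t$, (4) and (5), we obtain
$$A_n-a_t\le C\big(\varrho\sqrt{T/n}+\alpha\varrho\sqrt{nT}+\alpha^2n\big).$$
For $n\ge2$, the left-hand side equals $(n-1)(A_{n-1}-A_n)$. Dividing by $n-1$ and summing over $k<n\le T$ gives, for every $1\le k\le T$,
$$A_k-A_T\le C\big(\varrho\sqrt{T/k}+\alpha T\varrho+\alpha^2T\big).$$

By Lemma 8, the last $k$ steps have total length at most $\nu\alpha Gk$, so $a_{T+1}\le A_k+\nu\alpha G^2k$. Also, (5) with $n=T$ gives $A_T\le\frac1T\sum_t\mathbb EL(\hat x_t)+C\varrho$. If $\varrho\le1$, combining these bounds with $k=\lceil\varrho T\rceil$ proves the claim. If $\varrho>1$, it follows from $\mathrm{Harm}\le B$. ∎

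## Appendix B: Proofs for long horizons

### B.1 Notation

All statements in this appendix hold for sufficiently small $\alpha$. Fix $\epsilon\in(0,1/4)$ with $\kappa(1-\epsilon)(1-4\epsilon)>1$, and set
$$\lambda=(1-\epsilon)S,\qquad\epsilon'=\frac{\epsilon}{400M\ln(1/\eta)},\qquad\tau=\alpha T,$$
$$n=\lceil\epsilon T\rceil,\qquad m=\lfloor n/5\rfloor,\qquad T_1=\lceil(1-\epsilon')T\rceil,\qquad D=m\lceil\tau\rceil.$$
Then $\tau=\Theta(\Lambda)\to\infty$, $m=\Theta(T)$ and $D=O(\Lambda^2/\alpha)$. We also use the scales
$$g=\frac1\tau,\qquad\theta=\frac{\alpha g}M,\qquad\omega=\frac{\alpha g}{\tau\sqrt\beta},\qquad r=\frac{\tau^{1/8}}{\sqrt m},\qquad\mu=\frac r{\sqrt\tau}.$$
Since $\alpha g=1/T$, they satisfy
$$\theta\sqrt{MT}+\omega+\mu=o(r),\qquad\frac r{\alpha\mu}=o(T),\qquad\ln\frac r\omega=(1+o(1))\frac\Lambda2.\tag{6}$$

Split the coordinates into $m$ blocks of equal size. We write $x[z]$ for a coordinate and $x^{(j)}$ for a block. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

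### B.2 The task distribution

**Amplifier.** Choose a smooth $\lambda$-Lipschitz function $F:\mathbb R\to[0,\mu]$ that vanishes outside $(\theta,4r)$ and satisfies
$$F(s)\ge\min\{\lambda(s-\theta-\omega),\mu\}\qquad(s\le2r).\tag{7}$$
By (6), one is obtained by convolving $\max\{0,\min\{\lambda(s-\theta-\omega/2),\mu,\lambda(3r-s)\}\}$ with a smooth probability density supported in $[-\omega/2,\omega/2]$. Put
$$\psi(s)=\int_0^sF,\qquad\Psi(x)=\sum_z\psi(x[z]),\qquad\Psi_0=4MTr\mu=O(\tau^{-1/4}).$$
Then $0\le\psi\le4r\mu$. Integrating $(F^2)'\le2\lambda F$ gives $\|\nabla\Psi\|^2\le2\lambda\Psi$.

To make the amplifier uniformly small, let $a=\epsilon/(4\max\chi')$ and define
$$H=h\circ\Psi,\qquad h(0)=0,\qquad h'(s)=1-\chi\big(1+a\ln(s/\Psi_0)\big).$$
The function $h$ is the identity on $[0,\Psi_0]$, is constant beyond $e^{1/a}\Psi_0$, and satisfies $s|h''(s)|\le\epsilon/4$. Hence, uniformly in $x$,
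$$0\le H=o(1),\qquad\|\nabla H\|=o(1),\qquad\|\nabla^2H\|\le\lambda(1+\epsilon/2)\le(1-\epsilon/2)S.\tag{8}$$

**Traps.** There is a family $\mathcal C$ of $\lfloor e^{m/64}\rfloor$ subsets of $\{1,\dots,m\}$ with $|c'\setminus c|\ge m/8$ for all distinct $c,c'\in\mathcal C$. Indeed, for uniformly random subsets, Hoeffding's inequality bounds the failure probability of each ordered pair by $e^{-m/32}$, and a union bound applies. In particular, every $c\in\mathcal C$ has at least $m/8$ elements. Define
$$Q_c(x)=\frac1m\sum_{j=1}^m\Big|\mathbb 1\{j\in c\}-\chi\big(\|x^{(j)}\|/r\big)\Big|,$$
$$P_c=1-\chi(20Q_c),\qquad W_c=1-\chi(40Q_c).$$
We use three properties of these functions.

- Both $P_c$ and $W_c$ are supported in $\{Q_c\le1/10\}$. These closed sets are pairwise disjoint, since $Q_c+Q_{c'}\ge|c\triangle c'|/m\ge1/4$.
- If $W_c(x)>0$, then $Q_c(x)<1/20$, so $P_c=1$ near $x$. In particular, $W_c\le P_c$.
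- Each summand of $Q_c$ is smooth, with gradient $O(1/r)$ and Hessian $O(1/r^2)$. The summands involve disjoint blocks and $mr^2=\tau^{1/4}$. Thus $Q_c$, $P_c$ and $W_c$ have gradients $O(\tau^{-1/8})$ and Hessians $O(\tau^{-1/4})$.

**Tasks.** A task consists of a uniformly random coordinate $z$ and independent labels $\sigma_c\in\{0,1\}$, $c\in\mathcal C$, with $\mathbb P(\sigma_c=0)=\eta$. Its loss is
$$\ell(x)=2\eta B-g\tanh x[z]-H(x)+B\sum_{c\in\mathcal C}\big[(1-3\eta)\sigma_cP_c(x)-\eta W_c(x)\big].\tag{9}$$
By (8) and the three properties, $\ell$ takes values in $[\eta B-o(1),(1-\eta)B+o(1)]$, its gradient is $o(1)$, and its Hessian has norm at most $(1-\epsilon/2)S+o(1)$. Assumptions 1 and 2 follow. Since $(1-3\eta)(1-\eta)\ge\eta$, we also have
$$L(x)\ge2\eta B-o(1)\ \text{ for all }x,\qquad L(x)\ge(1-3\eta)B-o(1)\ \text{ if some }W_c(x)>0.\tag{10}$$

### B.3 Auxiliary lemmas

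Let $z_{ti}$ be the coordinate drawn by task $(t,i)$. Call a block *spoilt* if one of its coordinates is drawn more than once, and *missed* if it contains none of $z_{11},\dots,z_{n1}$.

**Lemma 9.** *With probability $1-o(1)$, at most $m/100$ blocks are spoilt, at most $m/100$ are missed, and some $c\in\mathcal C$ has label $0$ in every task at times $t\ge T_1$.*

*Proof.* The expected number of pairs of tasks sharing a coordinate is at most $(MT)^2/D=o(m)$, so Markov's inequality gives the first claim. The expected fraction of missed blocks is $(1-1/m)^n\le e^{-5}<1/100$, so the bounded differences inequality gives the second.

Each $c$ has the required labels with probability at least $\eta^{M(\epsilon'T+1)}=\eta^Me^{-\epsilon T/400}$, independently of the others. Since $|\mathcal C|\ge e^{\epsilon T/320-O(1)}$, the third claim follows. ∎

**Lemma 10.** *On the event of Lemma 9, all the functions $P_c$ and $W_c$ vanish along the uniform trajectory, and some normalised plan $u^\circ$ satisfies*
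$$\frac{J(u^\circ)}{MT}\le2\eta B-\epsilon'\eta B+o(1).$$

*Proof.* Under any plan, a coordinate stays at zero until it is drawn, because the corresponding partial derivatives of $H$, $P_c$ and $W_c$ vanish there. At most $MT$ coordinates are therefore non-zero. Hence $\Psi\le\Psi_0$ and $\nabla H=\nabla\Psi$ along every trajectory.

Consider an unspoilt block under a normalised plan. While its norm is below $r$, the trap terms exert no force on it. A coordinate drawn with weight $u_{ti}$ then jumps from $0$ to $\alpha gu_{ti}$, and afterwards follows
$$s\mapsto s+\alpha F(s).\tag{11}$$
If $u_{ti}\le1/M$, it lands in $[0,\theta]$ and stays there. By induction, an unspoilt block whose tasks all have weight at most $1/M$ keeps norm at most $\theta\sqrt{MT}<r$. Along the uniform trajectory, this gives $Q_c\ge1/8-1/100>1/10$ for every $c$, which proves the first claim.

*Choice of the plan.* Take $c$ from Lemma 9. For each block $j\in c$ that is neither spoilt nor missed, choose $t_j\le n$ with $z_{t_j1}$ in that block, and call this coordinate *marked*. Set
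$$u^\circ_{t_j}=\hat u+\delta_j(e_1-e_2),\qquad0\le\delta_j\le\bar\delta=\frac2{\tau\sqrt\beta},$$
and use uniform weights at all other times. The times $t_j$ are distinct and $\bar\delta\le1/M$, so the plan is normalised.

We choose $\delta_j$ so that the scalar recursion (11), started at $\theta+\alpha g\delta_j$ at time $t_j+1$, equals $r/2$ at time $T_1$. For $\delta_j=0$, the recursion stays at $\theta$. For $\delta_j=\bar\delta$, it starts at $\theta+2\omega$. By (7), until it exceeds $2r$, each step either multiplies $s-\theta-\omega$ by at least $1+\alpha\lambda$ or adds at least $\alpha\mu$. By (6), it exceeds $2r$ within
$$\frac{\ln(2r/\omega)}{\ln(1+\alpha\lambda)}+\frac{2r}{\alpha\mu}+2=\frac{T^*}{1-\epsilon}+o(T)\le(1-3\epsilon)T\le T_1-n-1$$
steps. A suitable $\delta_j$ therefore exists by the intermediate value theorem.

*Up to time $T_1$.* By induction, every unspoilt block has norm at most $r/2+\theta\sqrt{MT}<r$, and the marked coordinates follow (11) exactly. As for the uniform plan, all the trap terms vanish.

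*From time $T_1$ on.* Unspoilt blocks outside $c$ still have norm below $r$. Hence $Q_{c'}\ge|c'\setminus c|/m-1/100>1/10$ for every $c'\ne c$. The remaining tasks have $\sigma_c=0$, so their only active trap term is $-\eta BW_c$.

This term is non-increasing in the norm of each block in $c$, so its force on a positive marked coordinate is non-negative. Each marked coordinate is thus non-decreasing and, by (7), gains at least $\alpha\mu$ per step until it exceeds $2r$. After $o(T)$ further steps, only spoilt or missed blocks contribute to $Q_c$. From then on, $Q_c\le2/100<1/40$ and $W_c=1$.

*Cost.* Every task loss along this trajectory is at most $2\eta B+g$, and it is at most $\eta B+g$ during the last $(\epsilon'-o(1))T$ steps. The total penalty is at most $\beta m\bar\delta^2=o(T)$. ∎

**Lemma 11.** *Let $u$ be any plan with $J(u)\le MBT$. If $W_c(x_{t_0})\ge\epsilon'/2$ for some $c\in\mathcal C$ and $t_0\le T$, then $W_c(x_{T+1})>0$.*

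*Proof.* The hypothesis gives $\mathcal E\le2MBT/\beta$. Put $\alpha_t=\alpha\|u_t\|_1$. Lemma 8 gives $\sum_t\alpha_t\le\nu\tau$. Also,
$$\alpha_t\le\alpha+M\sqrt{2B\alpha\tau/\beta}\le1/S,$$
because $\alpha\tau/\beta=O(\Lambda e^{-\Lambda})$.

The function $U=-H-\eta BW_c$ has an $S$-Lipschitz gradient. Whenever $W_c(x_t)>0$, the function $P_c$ is locally constant and all other traps vanish near $x_t$. Whatever the labels are, (9) then gives
$$x_{t+1}=x_t-\alpha_t\big(\nabla U(x_t)+\xi_t\big),\qquad\|\xi_t\|\le g.$$
Since $\alpha_tS\le1$, smoothness yields
$$U(x_{t+1})-U(x_t)\le\tfrac12\alpha_t\big(\|\xi_t\|^2-\|\nabla U(x_t)\|^2\big)\le\tfrac12\alpha_tg^2.$$
If $W_c>0$ at times $t_0,\dots,t$, summing gives
$$W_c(x_{t+1})\ge W_c(x_{t_0})-\frac{\sup H+\nu\tau g^2/2}{\eta B}\ge\frac{\epsilon'}2-o(1)>0.$$
The claim follows by induction on $t$. ∎

### B.4 Proof of Theorem 5

Work on the event of Lemma 9. Part 1 follows from Lemma 10 and (9).

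Set $c_0=\epsilon'\eta B/4$, and let $u$ satisfy $J(u)\le\min J+c_0T$. The plan $u^\circ$ is feasible for both choices of $\mathcal U$, and $M\ge2$. Lemma 10 therefore gives
$$\frac1T\sum_t\bar\ell_t(x_t)\le\frac{J(u)}{MT}\le2\eta B-\tfrac34\epsilon'\eta B.\tag{12}$$
Together with the first bound in (10), this shows that $\frac1T\sum_t[L(x_t)-\bar\ell_t(x_t)]\ge c_0$.

By (9), every task satisfies $\ell(x)\ge2\eta B-o(1)-\eta B\max_cW_c(x)$. Comparing this with (12), we find a time $t_0\le T$ and some $c\in\mathcal C$ with $W_c(x_{t_0})\ge\epsilon'/2$. Since (12) also gives $J(u)\le MBT$, Lemma 11 shows that $W_c(x_{T+1})>0$. The second bound in (10) now yields $L(x_{T+1})\ge(1-3\eta)B-o(1)$. ∎
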